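# Strong Convergence Theorems for Takahashi's Two-Resolvent Schemes Beyond the Step Size 2α and Their Converses

Claude

*Autonomous unpublished manuscript*

**Abstract** Takahashi (J. Optim. Theory Appl. 157:781–802, 2013) proved that an implicit and an explicit scheme converge strongly to a point of $(A+B)^{-1}0\cap F^{-1}0$ when $A$ is $\alpha$-inverse-strongly monotone and the step sizes are at most $2\alpha$. We determine how far this hypothesis can be relaxed among classes of mappings which contain his class and are closed under direct sums. For the implicit scheme, the exact bound is $4\alpha$. For the explicit scheme, with step sizes of bounded variation and resolvent parameters merely bounded away from zero, the exact condition is a cyclic inequality. For a bounded linear $A$ and step bound $\lambda$, it says that $I-\lambda A$ has a unitary $3/2$-dilation. We also study a single Lipschitz mapping defined on the whole space. If the explicit scheme always converges for it with the constant step $\lambda$, then it is $\lambda/5$-inverse-strongly monotone. If this holds for $A\oplus A$, then $5$ can be replaced by $(27+12\sqrt3)/11$, and by no smaller number.

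**Keywords** Inverse-strongly monotone mapping · Maximal monotone operator · Resolvent · Step size · Strong convergence · Unitary dilation

## 1 Introduction

Let $A$ be an $\alpha$-inverse-strongly monotone mapping in a Hilbert space, and let $B$ and $F$ be maximal monotone operators with resolvents $J_\lambda$ and $T_r$. Takahashi [1] studied the schemes

$$x_n=\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n \tag{1}$$

and

$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n, \tag{2}$$

where $g$ is a contraction and $G$ is strongly positive. He proved strong convergence to a common zero of $A+B$ and $F$ for $0<a\le\lambda_n\le2\alpha$. For (2), he required that $\{\alpha_n\}$, $\{\lambda_n\}$ and $\{r_n\}$ have bounded variation. In related iterations, such requirements are known to be unnecessary when the mappings are uniformly averaged, which corresponds to $\sup\lambda_n<2\alpha$; see [2, 3]. Steps in $]2\alpha,4\alpha[$ are allowed in the forward–backward and Davis–Yin methods if the iteration is under-relaxed [4–6]. Without relaxation, the example $A=I/\alpha$ shows that no larger bound than $2\alpha$ works in (2) for all $A$ at once. It does not tell us which mappings allow longer steps, how long these can be, or whether inverse-strong monotonicity is needed at all.

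These are the questions of the present paper. Let $C$ be a nonempty, closed and convex subset of a Hilbert space $H$, let $A:C\to H$ and $\lambda>0$, and put $S=I-\lambda A$. We call $A$ *$\lambda$-admissible* iff

$$\sum_{i=1}^m\big\|(Sv_i-Sz)+(v_{i+1}-z)\big\|^2\le4\sum_{i=1}^m\|v_i-z\|^2 \tag{3}$$

for all $m\in\mathbb N$ and $z,v_1,\dots,v_m\in C$, where $v_{m+1}=v_1$. For steps in $[a,\lambda]$, with $\inf r_n>0$ and Takahashi's conditions on $\{\alpha_n\}$, we obtain the following exact conditions.

| Scheme | Condition on $A$ |
|---|---|
| (1) | $\lambda/4$-inverse-strongly monotone |
| (2), steps of bounded variation | $\lambda$-admissible |
| (2), arbitrary steps | $\lambda/2$-inverse-strongly monotone |

Sufficiency, including the endpoints, is proved in Sect. 3. In Sect. 4 we construct a counterexample from *every* mapping which violates the condition. In the first two rows, the counterexample is for the direct sum of $A$ with a finite-dimensional linear mapping from Takahashi's class. In the second row, $\{r_n\}$ is periodic, and it is constant if $A$ is bounded and linear. In the third row, no summand is used, but $C=H$, $\dim H\ge2$ and $a$ is small. Section 4 ends with the bounds $5$ and $(27+12\sqrt3)/11$ stated in the abstract. Section 5 identifies the admissible linear operators and gives nonlinear examples.

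Several ideas come from earlier work. The quadratic form in (3) expresses the known fact that a product of two resolvents is $2/3$-averaged; see [7], which also describes the planar geometry of such products used for Theorem 4.4. Our Lyapunov function is built like Rockafellar's potential [8] and Willems's storage function [9], and our use of means goes back to Baillon [10]. Periodic orbits serve as counterexamples in [11]. The closest converse that we know is due to Kharitenko and Scherer [12]. They showed that a multiplier test for a linear system in feedback with one slope-restricted nonlinearity becomes exact when the dimension is enlarged. Here the fixed mapping may be nonlinear, there are two unknown monotone operators, and the boundary case is included.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* iff

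$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C,$$

or equivalently iff $I-2\alpha A$ is nonexpansive. Such a mapping is $1/\alpha$-Lipschitz. For a mapping $A_0$ in another Hilbert space, we write $(A\oplus A_0)(x,y)=(Ax,A_0y)$.

Whenever we consider (1) or (2), the following *standing assumptions* are in force.

- $B$ and $F$ are maximal monotone operators on $H$ with $\operatorname{dom}(F)\subset C$ and $\Omega:=(A+B)^{-1}0\cap F^{-1}0\ne\emptyset$. We put $J_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rF)^{-1}$.
- $g:H\to H$ is a $k$-contraction with $0<k<1$. The operator $G$ is bounded, linear and self-adjoint, $\langle Gx,x\rangle\ge\overline\gamma\|x\|^2$ on $H$, and $0<\gamma<\overline\gamma/k$.
- $\{\alpha_n\}\subset\,]0,1[$, $\alpha_n\to0$, $a:=\inf\lambda_n>0$ and $\inf r_n>0$.

Resolvents are firmly nonexpansive: if $p$ is the difference of two points and $y$ is the difference of their images, then $\langle p-y,y\rangle\ge0$. Every $z\in\Omega$ is fixed by $T_r$ and by $J_\lambda(I-\lambda A)$. We use three known results.

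**Lemma 2.1** ([1, Theorem 3.1(ii)]) *If $A$ is inverse-strongly monotone, then $\Omega$ is closed and convex, and exactly one $z_0\in\Omega$ satisfies*

$$\langle(G-\gamma g)z_0,w-z_0\rangle\ge0,\quad\forall w\in\Omega. \tag{4}$$

**Lemma 2.2** ([13]) *If $0<t\le\|G\|^{-1}$, then $\|I-tG\|\le1-t\overline\gamma$.*

**Lemma 2.3** ([14, Chap. II]) *Every nonempty monotone operator on $H$ has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.*

For $m=1$, inequality (3) says exactly that $A$ is $\lambda/4$-inverse-strongly monotone. If $S$ is nonexpansive, then (3) follows from $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. Hence

$$\tfrac\lambda2\text{-inverse-strongly monotone}\ \Longrightarrow\ \lambda\text{-admissible}\ \Longrightarrow\ \tfrac\lambda4\text{-inverse-strongly monotone}. \tag{5}$$

A direct sum of two $\lambda$-admissible mappings is clearly $\lambda$-admissible.

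## 3 Strong Convergence Theorems

Beyond $2\alpha$, the forward step need not be nonexpansive. The next lemma measures how much the two resolvents compensate for this. Put $\eta=\overline\gamma-\gamma k>0$ and $\beta=2\gamma k+\eta$.

**Lemma 3.1** *There exist $K>0$ and $t_0>0$, depending only on $\|G\|$, $\overline\gamma$ and $\gamma k$, with the following property. Suppose that $0<t\le t_0$, $b\ge0$, and that $p,y,x,q,d,h_*\in H$ satisfy*

$$\langle p-y,y\rangle\ge0,\quad\langle x-q,q\rangle\ge0,\quad x=y-t(Gy-d+h_*),\quad\|d\|\le\gamma kb.$$

*Then there exists $E\ge0$ such that*

$$\|p+q\|^2-4\|q\|^2\ge t\big\{E+(\beta+2\eta)\|x\|^2-\beta b^2+4\langle h_*,x\rangle-Kt^{1/4}\|h_*\|^2\big\} \tag{6}$$

*and*

$$\|p-y\|^2+\|y-x\|^2+\|x-q\|^2\le K\sqrt t\,\big(E+\|x\|^2+b^2+\|h_*\|^2\big). \tag{7}$$

*Proof* We take $t_0\le\min\{1,1/\beta,1/(2\|G\|)\}$. Put $h=Gy-d+h_*$ and $w=p+q-2y$, and define $E\ge0$ by

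$$2tE=\|w\|^2+4\langle p-y,y\rangle+4\langle x-q,q\rangle.$$

Expanding and using $y-x=th$, we get

$$\|p+q\|^2-4\|q\|^2=2tE+4t\langle h,q\rangle. \tag{8}$$

Let $M=(2E+\|x\|^2+\|h\|^2)^{1/2}$. Then $\|q\|\le\|x\|\le M$, $\|y\|\le2M$ and $\|w\|\le\sqrt tM$. Since $y-q=(p-y)-w=(x-q)+th$, we have

$$\begin{aligned}\|y-q\|^2&=\langle p-y,y\rangle-\langle w,y\rangle-\langle x-q,q\rangle-t\langle h,q\rangle\\&\le(t/4+2\sqrt t+t)M^2\le4\sqrt tM^2.\end{aligned}$$

Therefore

$$\|p-y\|\le3t^{1/4}M,\quad\|x-q\|\le3t^{1/4}M,\quad\|y-x\|\le tM. \tag{9}$$

From $h=Gx+tGh-d+h_*$ we obtain $\|h\|\le2(\|G\|\|x\|+\gamma kb+\|h_*\|)$. Hence $M^2\le K_1(E+\|x\|^2+b^2+\|h_*\|^2)$ for a constant $K_1$, and (7) holds with $K=(19+4\|G\|)K_1$. The same formula for $h$ and (9) give

$$4\langle h,q\rangle\ge4\overline\gamma\|x\|^2-2\gamma k(\|x\|^2+b^2)+4\langle h_*,x\rangle-(12+4\|G\|)t^{1/4}M^2.$$

Decrease $t_0$ so that $Kt_0^{1/4}\le\min\{1,\eta\}$. Since $4\overline\gamma-2\gamma k=\beta+3\eta$, inequality (6) follows from (8). □

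We keep the number $t_0$ chosen in this proof, and begin with the implicit scheme.

**Theorem 3.1** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone and let $\lambda_n\le4\alpha$ for all $n$. Then (1) has a unique solution $x_n$ for all sufficiently large $n$, and $\{x_n\}$ converges strongly to the point $z_0$ in (4).*

*Proof* Fix $n$ with $t:=\alpha_n\le t_0$. For $s\in[0,1]$ and $e\in H$, consider the equation

$$x=t\gamma g(x)+(I-tG)J_{\lambda_n}(u-s\lambda_nAu+e),\quad u=T_{r_n}x. \tag{10}$$

Let $(x,u)$ and $(x',u')$ solve (10) with the same $s$ and with $e$ and $e'$, respectively. Put $q=u-u'$ and $p=q-s\lambda_n(Au-Au')+e-e'$. Since $s\lambda_n\le4\alpha$, we have $\|p+q\|\le2\|q\|+\|e-e'\|$. Applying (6) to the differences, with $h_*=0$ and $b=\|x-x'\|$, we obtain

$$2\eta t\|x-x'\|^2\le4\|x-x'\|\|e-e'\|+\|e-e'\|^2.$$

So $\|x-x'\|\le L\|e-e'\|$, where $L$ does not depend on $s$. In particular, solutions are unique.

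For $s=0$, equation (10) is solvable for all $e$ by Lemma 2.2 and the contraction principle. Suppose that, for some $s$, it has a solution $X_s(e)$ for all $e$. The equation for $s'$ is then equivalent to

$$x=X_s\big(e-(s'-s)\lambda_nAT_{r_n}x\big).$$

The right-hand side is a contraction if $4L|s'-s|<1$. We reach $s=1$ in finitely many steps, and $e=0$ gives (1).

Now write $z=z_0$, $h_*=(G-\gamma g)z$ and

$$u_n=T_{r_n}x_n,\quad y_n=J_{\lambda_n}(I-\lambda_nA)u_n,\quad p_n=u_n-z-\lambda_n(Au_n-Az). \tag{11}$$

By the definition of the resolvents,

$$\frac{x_n-u_n}{r_n}\in Fu_n,\qquad\frac{p_n-(y_n-z)}{\lambda_n}-Az\in By_n. \tag{12}$$

Apply Lemma 3.1 to $(p,y,x,q)=(p_n,y_n-z,x_n-z,u_n-z)$, with $t=\alpha_n$, $d=\gamma(g(x_n)-g(z))$ and $b=\|x_n-z\|$. The left-hand side of (6) is nonpositive, so

$$E_n+2\eta\|x_n-z\|^2\le-4\langle h_*,x_n-z\rangle+K\alpha_n^{1/4}\|h_*\|^2. \tag{13}$$

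Thus $\{x_n\}$ and $\{E_n\}$ are bounded. By (7), the vectors $p_n-(y_n-z)$, $y_n-x_n$ and $x_n-u_n$ tend to $0$. Hence $Au_n\to Az$.

Let $w$ be a weak cluster point of $\{x_n\}$. By (12) and maximal monotonicity, $0\in Fw$ and $-Az\in Bw$. Along the corresponding subsequence,

$$\alpha\|Au_n-Aw\|^2\le\langle u_n-w,Au_n-Aw\rangle\to0.$$

Thus $Aw=Az$ and $w\in\Omega$. Now (4) gives $\liminf\langle h_*,x_n-z\rangle\ge0$, and (13) gives $x_n\to z$. □

For the explicit scheme, we replace the squared distance by a function obtained from (3).

**Lemma 3.2** *Let $A$ be $\lambda$-admissible and let $z\in C$. There exists $V:C\to\mathbb R$ such that the functions*

$$V_\mu(v)=2\Big(1-\frac\mu\lambda\Big)\|v-z\|^2+\frac\mu\lambda V(v),\quad0\le\mu\le\lambda,$$

*satisfy, for $v,v'\in C$ and $p=v-z-\mu(Av-Az)$,*

$$\|p\|^2\le V_\mu(v)\le3\|v-z\|^2, \tag{14}$$

$$\|p+v'-z\|^2-4\|v'-z\|^2+\mu(\lambda-\mu)\|Av-Az\|^2\le V_\mu(v)-V_\mu(v'). \tag{15}$$

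*If $A$ is $\lambda/2$-inverse-strongly monotone, we can take $V(v)=2\|v-z\|^2$.*

*Proof* Put $c(v,v')=\|Sv-Sz+v'-z\|^2-4\|v-z\|^2$. Let $W(v)$ be the supremum of $\sum_{i=1}^mc(v_{i-1},v_i)$ over all finite chains in $C$ with $v_0=z$ and $v_m=v$. By (3), the sum of $c$ around any cycle is nonpositive. Hence

$$\|v-z\|^2=c(z,v)\le W(v)\le-c(v,z)=4\|v-z\|^2-\|Sv-Sz\|^2.$$

Also $W(v)+c(v,v')\le W(v')$. So $V(v)=4\|v-z\|^2-W(v)$ satisfies (14) and (15) for $\mu=\lambda$. If $S$ is nonexpansive, then so does $2\|v-z\|^2$.

The case $\mu=0$ is immediate. The general case follows from these two by the identity

$$\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2$$

with $s=\mu/\lambda$. □

**Theorem 3.2** *Let $A:C\to H$ be $\lambda$-admissible, let $\lambda_n\le\lambda$ for all $n$, and suppose that*

$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty.$$

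*Assume one of the following:*

(a) *$\sum_{n=1}^\infty|\lambda_{n+1}-\lambda_n|<\infty$;*

(b) *$A$ is $\lambda/2$-inverse-strongly monotone.*

*Then, for every $x_1\in H$, the sequence (2) converges strongly to the point $z_0$ in (4).*

*Proof* The point $z=z_0$ exists by (5) and Lemma 2.1. We use $h_*$ and the notation (11), so that (12) holds. Discarding finitely many terms, we assume $\alpha_n\le t_0$ for all $n$. Take $V$ from Lemma 3.2, with $V(v)=2\|v-z\|^2$ in case (b), and put

$$b_n=\|x_n-z\|,\qquad\sigma_n=V_{\lambda_n}(u_n)+\beta\alpha_nb_n^2.$$

By (14) and $\beta\alpha_n\le1$, both $\|y_n-z\|$ and $\alpha_n\gamma kb_n$ are at most $\sqrt{\sigma_n}$. Using (14), (2) and Lemma 2.2, we get

$$\sigma_n\le4b_n^2,\qquad b_{n+1}\le2\sqrt{\sigma_n}+\alpha_n\|h_*\|. \tag{16}$$

Apply Lemma 3.1 to $(p,y,x,q)=(p_n,y_n-z,x_{n+1}-z,u_{n+1}-z)$ with $t=\alpha_n$ and $b=b_n$. Combining (6) with (15) for $(v,v')=(u_n,u_{n+1})$, we obtain

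$$\sigma_{n+1}\le\sigma_n-\alpha_n\big\{E_n+E_n'+2\eta b_{n+1}^2+4\langle h_*,x_{n+1}-z\rangle-\varepsilon_n\big\}+\theta_nb_{n+1}^2, \tag{17}$$

where

$$E_n'=\frac{\lambda_n(\lambda-\lambda_n)}{\alpha_n}\|Au_n-Az\|^2,\qquad\varepsilon_n=K\alpha_n^{1/4}\|h_*\|^2\le\|h_*\|^2.$$

Here $\theta_n=\beta|\alpha_{n+1}-\alpha_n|+\frac2\lambda|\lambda_{n+1}-\lambda_n|$ in case (a). In case (b), the second term is omitted, because $V_\mu$ does not depend on $\mu$. In both cases $\sum\theta_n<\infty$.

We first show that $\{x_n\}$ is bounded. Choose $R\ge2\|h_*\|$ such that $2\eta b^2\ge4\|h_*\|b+\|h_*\|^2$ for all $b\ge R$. If $b_{n+1}\ge R$, then (16) gives $b_{n+1}\le4\sqrt{\sigma_n}$, and (17) gives $\sigma_{n+1}\le(1+16\theta_n)\sigma_n$. Otherwise $\sigma_{n+1}\le4R^2$. Hence $\{\sigma_n\}$ is bounded, and so are $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$.

Next we introduce weighted means. Put $c=\eta/2$, $\pi_1=1$ and $\pi_{n+1}=(1+c\alpha_n)\pi_n$, so that $\pi_n\uparrow\infty$. For a sequence $\{\xi_n\}$, define

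$$s_l=\sum_{n=1}^l\alpha_n\pi_n=\frac{\pi_{l+1}-1}{c},\qquad\mathcal M_l(\xi_n)=\frac1{s_l}\sum_{n=1}^l\alpha_n\pi_n\xi_n.$$

If $\xi_n\ge0$ has bounded means and $\delta_n\to0$, then $\mathcal M_l(\delta_n\xi_n)\to0$. By Kronecker's lemma, $s_l^{-1}\sum_{n\le l}\pi_n\theta_n\to0$. Moreover, $\alpha_l\pi_l/s_l\to0$ and

$$|\alpha_{n+1}\pi_{n+1}-\alpha_n\pi_n|\le\pi_n|\alpha_{n+1}-\alpha_n|+c\alpha_{n+1}\alpha_n\pi_n.$$

Summation by parts therefore shows that

$$\mathcal M_l(\xi_n-\xi_{n+1})\to0\quad\text{for every bounded }\{\xi_n\}. \tag{18}$$

In (17), use $2\eta b_{n+1}^2\ge c\sigma_{n+1}$, multiply by $\pi_n$, sum over $n\le l$ and divide by $s_l$. This yields

$$c\sigma_{l+1}+\mathcal M_l(E_n+E_n')\le-4\langle h_*,\mathcal M_l(x_{n+1})-z\rangle+o(1). \tag{19}$$

In particular, $\mathcal M_l(E_n+E_n')$ is bounded. Call a sequence of vectors $\{\xi_n\}$ *negligible* iff $\mathcal M_l(\|\xi_n\|^2)\to0$. By (7), the definition of $E_n'$ and $\lambda_n\ge a$, the sequences

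$$p_n-(y_n-z),\quad y_n-x_{n+1},\quad x_{n+1}-u_{n+1},\quad(\lambda-\lambda_n)(Au_n-Az)$$

are negligible. Hence so is $(Su_n-Sz)-(u_{n+1}-z)$.

Let $w$ be the weak limit of a subsequence of $\{\mathcal M_l(x_{n+1})\}$. We show that $w\in\Omega$. Along this subsequence, the means of $y_n$ and of $u_{n+1}$ also converge weakly to $w$. For $v^*\in Bv$, (12) gives

$$\Big\langle y_n-v,\ \frac{p_n-(y_n-z)}{\lambda_n}-Az-v^*\Big\rangle\ge0.$$

Taking means and passing to the limit, we get $\langle w-v,-Az-v^*\rangle\ge0$. Thus $-Az\in Bw$. In the same way, $\inf r_n>0$ gives $0\in Fw$, and in particular $w\in C$.

It remains to show that $d:=\lambda(Aw-Az)$ is zero. Let $\widetilde V$ be the function of Lemma 3.2 for the point $w$. Then

$$\|Su_n-Sw+u_{n+1}-w\|^2-4\|u_{n+1}-w\|^2\le\widetilde V(u_n)-\widetilde V(u_{n+1}).$$

The means of the right-hand side tend to $0$ by (14) and (18). Up to a negligible sequence, $Su_n-Sw$ equals $u_{n+1}-w+d$. So the means of the left-hand side are

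$$4\langle\mathcal M_l(u_{n+1})-w,d\rangle+\|d\|^2+o(1).$$

Along the subsequence they tend to $\|d\|^2$. Hence $d=0$ and $w\in\Omega$.

By (4), the right-hand side of (19) has nonpositive upper limit. Thus $\sigma_n\to0$, and $x_n\to z$ by (16). □

## 4 Converse Theorems

Fix a mapping, operators $B,F$ and sequences $\{\lambda_n\}$, $\{r_n\}$ satisfying the standing assumptions. We say that (2) is *trapped* iff there exists $x_1$ with the following property: for all $g,G,\gamma$ and all $\alpha_n\to0$ with $\sup\alpha_n$ sufficiently small, $\{x_n\}$ has no weak cluster point in $\Omega$. The smallness may depend on $g,G,\gamma$. In particular, a trapped scheme fails for $\alpha_n=1/(n+n_0)$ with $n_0$ large.

We first examine (3) for linear operators, which we extend to the complexification of $H$.

**Lemma 4.1** *A bounded linear operator $A$ on $H$ is $\lambda$-admissible iff $\|\zeta I+S\|\le2$ for all complex $\zeta$ with $|\zeta|=1$. If it is not, then there is a cycle $(v_j)_{j\in\mathbb Z/m\mathbb Z}$ such that (3), with $z=0$, fails for $(v_j)_j$ and for every cycle $(v_j-v_{j+l})_j$ with $0<l<m$.*

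*Proof* By linearity, we may take $z=0$. Write a cycle as $v_j=\sum_{\zeta^m=1}\zeta^j\xi_\zeta$. The two sides of (3) are $m\sum\|(S+\zeta I)\xi_\zeta\|^2$ and $4m\sum\|\xi_\zeta\|^2$. This proves sufficiency.

Conversely, suppose that $\|(S+\zeta I)\xi\|>2\|\xi\|$. By continuity, we may assume that $\zeta$ is a primitive $m$-th root of unity with $m\ge3$. Then $\sum_j\|\operatorname{Re}(\zeta^j\xi')\|^2=\frac m2\|\xi'\|^2$ for every $\xi'$. So (3) fails for $v_j=\operatorname{Re}(\zeta^j\xi)$. The cycle $(v_j-v_{j+l})_j$ has the same form, with the nonzero multiple $(1-\zeta^l)\xi$ in place of $\xi$. □

The following construction turns any violation of (3) into an attracting periodic orbit.

**Theorem 4.1** *Let $A:C\to H$ be any mapping which is not $\lambda$-admissible. Then there exist $m\in\mathbb N$, a linear $\lambda/2$-inverse-strongly monotone operator $A_0$ on $\mathbb R^m$, operators $B,F$ on $H\oplus\mathbb R^m$ and a periodic sequence $\{r_n\}\subset[1,2]$ such that (2) for $A\oplus A_0$ with $\lambda_n\equiv\lambda$ is trapped. Moreover:*

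(i) *If $A$ is not $\lambda/4$-inverse-strongly monotone, we can take $m=1$, $A_0=0$ and $r_n\equiv1$. In this case (1) also has, for large $n$, solutions which converge to a point outside $\Omega$.*

(ii) *If $A$ is a bounded linear operator on $H$, we can take $r_n\equiv1$.*

*Proof* Take $z,v_1,\dots,v_m$ violating (3), and distinct numbers $r_1,\dots,r_m\in[1,2]$ with $r_1=1$. In case (i), take $m=1$. In case (ii), take instead $z=0$, the cycle of Lemma 4.1 and $r_1=\dots=r_m=1$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $i^-$ be the cyclic predecessor of $i$ in $\{1,\dots,m\}$. Define an isometry $R$ by $Re_{i^-}=e_i$, and put $A_0=(I-R)/\lambda$. We add an index $0$, with $0^-=0$, $v_0=z$, $e_0=0$ and $r_0=1$. For $0\le i\le m$, put

$$q_i=v_i-z,\qquad p_i=Sv_{i^-}-Sz,\qquad y_i=\tfrac12(p_i+q_i).$$

For vectors, a double index denotes a difference, as in $q_{ij}=q_i-q_j$. For $i\ne j$, define the number

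$$D_{ij}=\langle p_{ij}-y_{ij},y_{ij}\rangle+\langle y_{ij}-q_{ij},q_{ij}\rangle=\tfrac14\|p_{ij}+q_{ij}\|^2-\|q_{ij}\|^2.$$

Let $\overline D_{ij}$ be the average of $D$ over the orbit of $\{i,j\}$ under the permutation $\{i,j\}\mapsto\{i^-,j^-\}$. The failure of (3) means that $\overline D_{i0}>0$ for $i\ge1$. In case (ii), Lemma 4.1 gives $\overline D_{ij}>0$ for all $i\ne j$.

Since $\overline D-D$ has sum zero on each orbit, there are numbers $\Lambda_{ij}=\Lambda_{ji}$ such that

$$D_{ij}+\Lambda_{i^-j^-}-\Lambda_{ij}=\overline D_{ij}.$$

Choose $\ell_0=0$ and $\ell_1,\dots,\ell_m\in\mathbb R^m$ with $\langle\ell_{ij},e_{ij}\rangle=\Lambda_{ij}$. This is possible: the pairs $\{i,0\}$ determine the coordinates $\langle\ell_i,e_i\rangle$, and each remaining pair prescribes only $\langle\ell_i,e_j\rangle+\langle\ell_j,e_i\rangle$.

Let $c_0=0$. For $c_1,\dots,c_m\in\mathbb R^m$ and $L>0$, to be chosen, put

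$$Q_i=\Big(q_i,\,Le_i+\frac{\ell_i}L\Big),\quad P_i=\Big(p_i,\,Le_i+\frac{R\ell_{i^-}}L\Big),\quad Y_i=\Big(y_i,\,Le_i+\frac{\ell_i+c_i}L\Big).$$

We claim that we can arrange, for all $i\ne j$,

$$\langle P_{ij}-Y_{ij},Y_{ij}\rangle>0,\qquad\Big\langle\frac{Y_i-Q_i}{r_i}-\frac{Y_j-Q_j}{r_j},Q_{ij}\Big\rangle>0. \tag{20}$$

As $L\to\infty$, these two expressions tend to

$$\begin{aligned}\Phi_{ij}&=\langle p_{ij}-y_{ij},y_{ij}\rangle+\Lambda_{i^-j^-}-\Lambda_{ij}-\langle c_{ij},e_{ij}\rangle,\\\Psi_{ij}&=\Big\langle\frac{y_i-q_i}{r_i}-\frac{y_j-q_j}{r_j},q_{ij}\Big\rangle+\Big\langle\frac{c_i}{r_i}-\frac{c_j}{r_j},e_{ij}\Big\rangle.\end{aligned}$$

We have $\Phi_{i0}+r_i\Psi_{i0}=\overline D_{i0}>0$. So we can fix $\langle c_i,e_i\rangle$ in such a way that $\Phi_{i0}$ and $\Psi_{i0}$ are both positive.

Now let $1\le i<j\le m$. The coordinates $s=\langle c_i,e_j\rangle$ and $s'=\langle c_j,e_i\rangle$ affect the limits for no other pair. They contribute $s+s'$ to $\Phi_{ij}$ and $-s/r_i-s'/r_j$ to $\Psi_{ij}$. If $r_i\ne r_j$, these two linear forms are independent, and we can make both limits positive. In case (ii), we can do so because $\Phi_{ij}+\Psi_{ij}=\overline D_{ij}>0$. Thus (20) holds for some large $L$, which we fix.

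Write $\mathcal A=A\oplus A_0$ and $Z=(z,0)$. By (20), for small $\delta>0$ the sets

$$\Big\{\Big(Z+Y_i,\ \frac{P_i-Y_i}\lambda-\mathcal AZ\Big):0\le i\le m\Big\}$$

and

$$\Big\{\Big(Z+Q_i,\ \frac{Y_i-Q_i+e}{r_i}\Big):0\le i\le m,\ \|e\|\le\delta\Big\}$$

are monotone. Extend them by Lemma 2.3 to maximal monotone operators $B$ and $F$, respectively. Then $\operatorname{dom}(F)\subset C\times\mathbb R^m$, and the index $0$ shows that $Z\in\Omega$. Since $(I-\lambda\mathcal A)(Z+Q_{i^-})=Z-\lambda\mathcal AZ+P_i$, we have

$$J_\lambda(I-\lambda\mathcal A)(Z+Q_{i^-})=Z+Y_i,\qquad T_{r_i}x=Z+Q_i\ \text{ if }\ \|x-Z-Y_i\|\le\delta. \tag{21}$$

For $i\ge1$, (20) with $j=0$ gives $Y_i\ne Q_i$. Thus $T_{r_i}$ does not fix $Z+Y_i$, and $Z+Y_i\notin\Omega$.

Extend $r_1,\dots,r_m$ and $Y_1,\dots,Y_m$ periodically, and let $x_1=Z+Y_1$. If $\|x_n-Z-Y_n\|\le\delta$, then (21) gives

$$x_{n+1}-Z-Y_{n+1}=\alpha_n\big(\gamma g(x_n)-G(Z+Y_{n+1})\big).$$

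The vector in parentheses has a bound independent of $n$ and of $\{\alpha_n\}$. If $\sup\alpha_n$ is small, induction gives $\|x_n-Z-Y_n\|\le\delta$ for all $n$, and then $x_n-Z-Y_n\to0$. So (2) is trapped.

Finally, let $m=1$. Then $R=I$ and $A_0=0$. For large $n$, the mapping $x\mapsto\alpha_n\gamma g(x)+(I-\alpha_nG)(Z+Y_1)$ is a contraction of the closed $\delta$-ball about $Z+Y_1$ into itself. Its fixed point solves (1) by (21), and tends to $Z+Y_1\notin\Omega$. □

Theorems 3.1 and 4.1(i) prove the first row of the table in Sect. 1. The second row is the following result.

**Theorem 4.2** *For any mapping $A:C\to H$ and $\lambda>0$, the following are equivalent:*

(i) *$A$ is $\lambda$-admissible.*

(ii) *For every $\lambda/2$-inverse-strongly monotone mapping $A_0$ on a Hilbert space, the scheme (2) for $A\oplus A_0$ converges strongly to a point of $\Omega$, for all data and parameters as in Theorem 3.2(a).*

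*Consequently, the $\lambda$-admissible mappings form the largest class which contains the $\lambda/2$-inverse-strongly monotone mappings, is closed under direct sums, and satisfies the conclusion of Theorem 3.2(a). If $A$ is a bounded linear operator on $H$, the equivalence remains true when (ii) is restricted to $\lambda_n\equiv\lambda$ and $r_n\equiv1$.*

*Proof* If (i) holds, then $A\oplus A_0$ is $\lambda$-admissible by (5), and Theorem 3.2 applies. The converse statements follow from Theorem 4.1. □

We next show that condition (a) of Theorem 3.2 can be dropped only in case (b). This is the third row of the table.

**Theorem 4.3** *Let $\dim H\ge2$ and let $A:H\to H$ be any mapping which is not $\lambda/2$-inverse-strongly monotone. Then there exist $B$, $F$, $a\in\,]0,\lambda[$ and a periodic sequence $\{\lambda_n\}\subset\{a,\lambda\}$ such that (2) with $r_n\equiv1$ is trapped.*

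*Proof* Take $v,z$ such that $p=Sv-Sz$ and $q=v-z$ satisfy $\|p\|>\|q\|>0$. Identify a two-dimensional subspace containing $p$ and $q$ with $\mathbb C$, and write $p/q=\exp\nu$, where $\operatorname{Re}\nu>0$. For large $m$, the number $\omega=\exp(\nu/m)$ satisfies $\operatorname{Re}\omega>1$. The points $q_i=\omega^{-i}p$, $0\le i\le m$, are distinct and nonzero, and $q_m=q$.

Multiplication by $\omega-1$ is strongly monotone. Hence, for small $\delta$ with $0<\delta<\min_i\|q_{i-1}-q_i\|$, the set

$$\{(z,0)\}\cup\{(z+q_i,(\omega-1)q_i+e):1\le i\le m,\ e\in H,\ \|e\|\le\delta\}$$

is monotone. Let $F$ be a maximal monotone extension, and let $B\equiv-Az$. Then $z\in\Omega$. On the closed $\delta$-ball $\Delta_i$ about $z+q_{i-1}$, the resolvent $T_1$ has the constant value $z+q_i\notin\Delta_i$. So $\Delta_i\cap\Omega=\emptyset$.

Choose $a\in\,]0,\lambda[$ with $a\|A(z+q_i)-Az\|\le\delta/2$ for all $i$. Let $\lambda_n=\lambda$ if $m$ divides $n$, and $\lambda_n=a$ otherwise. We have $J_\mu(I-\mu A)u=u-\mu(Au-Az)$. Therefore, with indices modulo $m$, the mapping $J_{\lambda_n}(I-\lambda_nA)T_1$ sends $\Delta_n$ to a point within $\delta/2$ of the centre of $\Delta_{n+1}$. If $x_1=z+p$ and $\sup\alpha_n$ is small, then $x_n\in\Delta_n$ for all $n$. The union of these $m$ balls is weakly closed, so (2) is trapped. □

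We now turn to constant steps without an auxiliary mapping $A_0$. Call $\lambda$ *safe* for $A:H\to H$ iff, for all $B,F$ and all $z\in\Omega$, $x_1\in H$, $n_0\in\mathbb N$, the sequence

$$x_{n+1}=\alpha_nz+(1-\alpha_n)J_\lambda(I-\lambda A)T_1x_n,\qquad\alpha_n=\frac1{n+n_0}, \tag{22}$$

converges strongly to $z$. This is a special case of the conclusion of [1, Theorem 3.2]. Put

$$\tau=\frac4{3\sqrt3},\qquad\kappa=\frac1{1-\tau}=\frac{27+12\sqrt3}{11}=4.344\ldots$$

**Lemma 4.2** *Let $M$ be a linear operator on a real Euclidean space of dimension at most two, and consider the inequality*

$$\|M\xi\|+|\langle M\xi,\xi\rangle|\le2. \tag{23}$$

*If it holds for all real unit vectors, then $I-M$ is $1/5$-inverse-strongly monotone. If it holds for all complex unit vectors, then $I-M$ is $1/\kappa$-inverse-strongly monotone.*

*Proof* In dimension one, $\|M\|\le1$ and the claims are clear. In dimension two, take a real unit vector $e$ and write $Me=se+te^\perp$, where $e^\perp$ is a unit vector orthogonal to $e$ and $t\ge0$. We must bound $Q=(1-s)^2+t^2$ by the stated multiple of $1-s$.

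By (23), $|s|\le1$ and $t^2\le4(1-|s|)$. Thus $Q\le(5-s)(1-s)$ if $s\ge0$, and $Q\le s^2+2s+5\le5$ if $s\le0$. This proves the first claim. Since $13/3<\kappa$, it also proves the second one when $|s|\ge2/3$.

Suppose that $|s|\le2/3$ and that (23) holds for complex vectors. Write $s=\tau\cos\psi$ with $\psi\in[\pi/6,5\pi/6]$. Choose $\varepsilon$ with $|\varepsilon|\le1/\sqrt3$ and $\cos\psi=2\varepsilon/(1+\varepsilon^2)$. Then $1+\sin\psi=2/(1+\varepsilon^2)$. There is an orthonormal basis in which

$$e=\frac{(\varepsilon,1)}{\sqrt{1+\varepsilon^2}},\qquad e':=(\cos\psi)e+(\sin\psi)e^\perp=\frac{(1,\varepsilon)}{\sqrt{1+\varepsilon^2}}.$$

Let $(m_{ij})$ be the matrix of $M$ in this basis, and put $\varphi(w)=m_{12}+(m_{11}+m_{22})w+m_{21}w^2$. For $|\omega|=1$ and $\xi=(\omega/2,\sqrt3/2)$, direct computation gives

$$(M\xi)_1+\omega\langle M\xi,\xi\rangle=\frac{3\sqrt3}4\,\varphi\Big(\frac\omega{\sqrt3}\Big).$$

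By (23), $|\varphi|\le2\tau$ on the circle $|w|=1/\sqrt3$. By the maximum principle, $\varphi(\varepsilon)\le2\tau$. Hence

$$s\cos\psi+t\sin\psi=\langle Me,e'\rangle=\frac{\varphi(\varepsilon)}{1+\varepsilon^2}\le\tau(1+\sin\psi),$$

which gives $t\le\tau(1+\sin\psi)$. Using $\kappa-1=\kappa\tau$, we obtain

$$Q-\kappa(1-s)\le\tau\big\{(\kappa-2)\cos\psi+2\tau\sin\psi-(\kappa-2\tau)\big\}.$$

This is nonpositive, because $(\kappa-2)^2+4\tau^2=(\kappa-2\tau)^2$. □

**Theorem 4.4** *Let $A:H\to H$ be Lipschitz continuous and let $\lambda>0$.*

(i) *If $\lambda$ is safe for $A$, then $A$ is $\lambda/5$-inverse-strongly monotone.*

(ii) *If $\lambda$ is safe for $A\oplus A$, then $A$ is $\lambda/\kappa$-inverse-strongly monotone.*

(iii) *In neither statement can the constant be replaced by a number smaller than $\kappa$, even for linear operators on $\mathbb R^2$.*

*Proof* We prove (i) and (ii) together. Fix $x\ne y$, and let $\Pi$ be the span of $x-y$ and $Ax-Ay$, with orthogonal projection $P_\Pi$. By Rademacher's theorem, $v\mapsto P_\Pi S(y+v)$ is differentiable almost everywhere on $\Pi$. Let $M$ be its derivative at a point $v_0$.

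In case (i), put $\mathbb K=\mathbb R$, $\mathcal A=A$ and $z=y+v_0$. In case (ii), put $\mathbb K=\mathbb C$, $\mathcal A=A\oplus A$ and $z=(y+v_0,y+v_0)$, and regard $H\oplus H$ as the complexification of $H$. Inner products below are taken over $\mathbb K$.

Suppose that a unit vector $\xi$ over $\mathbb K$ violates (23). Choose $\omega\in\mathbb K$ with $|\omega|=1$ and $\langle\omega M\xi,\xi\rangle\ge0$. Let $f$ be the unit vector in the direction of $\xi+\omega M\xi/\|M\xi\|$. Then

$$\chi:=\langle M\xi,f\rangle\langle f,\xi\rangle\quad\text{satisfies}\quad|\chi|=\tfrac12\big(\|M\xi\|+|\langle M\xi,\xi\rangle|\big)>1.$$

Let $F$ be the normal cone operator of $\{z+\zeta\xi:\zeta\in\mathbb K,\ |\zeta|\le\delta\}$. Let $B$ be the normal cone operator of $z+\mathbb Kf$ minus the constant $\mathcal Az$. Then $z\in\Omega$, the resolvent $T_1$ is the metric projection onto the first set, and

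$$J_\lambda u=z+\langle u+\lambda\mathcal Az-z,f\rangle f.$$

If $T_1x_n=z+\zeta\xi$ with $|\zeta|=\delta$, then (22) gives

$$\langle x_{n+1}-z,\xi\rangle=(1-\alpha_n)\big(\chi\zeta+o(\delta)\big),$$

uniformly in $\zeta$. For small $\delta$ and large $n_0$, the modulus of this number exceeds $\delta$, so $\|T_1x_{n+1}-z\|=\delta$. Starting from $x_1=z+\delta\xi$, we get $\|x_n-z\|\ge\delta$ for all $n$. This contradicts safety.

Thus Lemma 4.2 applies to $M$. Let $\kappa'=5$ in case (i) and $\kappa'=\kappa$ in case (ii). The Lipschitz mapping $v\mapsto v-(2\lambda/\kappa')P_\Pi A(y+v)$ on $\Pi$ has derivative $I-(2/\kappa')(I-M)$, of norm at most $1$, almost everywhere. It is therefore nonexpansive. Comparing $v=x-y$ with $v=0$, we obtain

$$\langle x-y,Ax-Ay\rangle\ge\frac\lambda{\kappa'}\|Ax-Ay\|^2.$$

Let us prove (iii). For a Hilbert space $H_0\ne\{0\}$ and $0<c<2\tau$, define on $H_0\oplus H_0$

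$$A_c(v',v'')=(v'-cv'',v''). \tag{24}$$

Since $\langle A_c^{-1}w,w\rangle=\|w\|^2+c\langle w',w''\rangle$, the best constant of inverse-strong monotonicity of $A_c$ is $1-c/2$. It tends to $1/\kappa$ as $c\uparrow2\tau$. The operator $A_c\oplus A_c$ is again of the form (24). So it suffices to show that (2) for $A_c$ with $\lambda_n\equiv1$ always converges to the point $z\in\Omega$, which is unique by strong monotonicity.

Use the notation (11), so that $p_n=(c(u_n-z)'',0)$, and put $q=T_{r_{n+1}}y_n-z$. Firm nonexpansiveness gives $\|y_n-z-p_n/2\|\le\|p_n\|/2$ and

$$\|q\|^2\le\langle y_n-z,q\rangle\le\tfrac12\|p_n\|\big(\|q'\|+\|q\|\big).$$

Writing $\|q'\|=\|q\|\cos\phi$ and $\|q''\|=\|q\|\sin\phi$, we get

$$\|q''\|\le\tfrac12(1+\cos\phi)\sin\phi\,\|p_n\|\le\frac{\|p_n\|}{2\tau}.$$

With $\theta=c/(2\tau)<1$ and $h_n=Gy_n-\gamma g(x_n)$, it follows that

$$\|p_{n+1}\|\le\theta\|p_n\|+c\alpha_n\|h_n\|,\qquad\|x_{n+1}-z\|\le\|p_n\|+\alpha_n\|h_n\|.$$

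Put $d_n=\|p_n\|+\frac{1-\theta}2\|x_n-z\|$. Then $\|h_n\|=O(d_n+1)$, and so $d_{n+1}\le\frac{1+\theta}2d_n+O(\alpha_n)(d_n+1)$. Hence $d_n\to0$. □

## 5 Applications

A bounded operator $S$ on a complex Hilbert space has a *unitary $\rho$-dilation* iff there is a unitary operator $W$ on a larger Hilbert space such that $S^nx=\rho PW^nx$ for all $x$ and $n\ge1$. Here $P$ is the orthogonal projection onto the original space. By a theorem of Sz.-Nagy and Foias [15, Sect. I.11], this holds iff the spectrum of $S$ lies in the closed unit disc and

$$\|x\|^2-2\Big(1-\frac1\rho\Big)\operatorname{Re}\langle\zeta Sx,x\rangle+\Big(1-\frac2\rho\Big)\|\zeta Sx\|^2\ge0 \tag{25}$$

for all $x$ and $|\zeta|\le1$. The case $\rho=1$ means $\|S\|\le1$, which is Takahashi's hypothesis for $S=I-\lambda A$.

**Theorem 5.1** *A bounded linear operator $A$ on $H$ satisfies the equivalent conditions of Theorem 4.2 iff the complexification of $I-\lambda A$ has a unitary $3/2$-dilation.*

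*Proof* For $\rho=3/2$, inequality (25) reads $\|x+\zeta Sx\|\le2\|x\|$. By convexity, it is enough to require this for $|\zeta|=1$. It implies $1+|\mu|\le2$ for every $\mu$ in the spectrum of $S$. Now apply Lemma 4.1. □

For nonlinear mappings, (3) can be verified from Lipschitz constants of the components.

**Theorem 5.2** *Let $H=H_1\oplus\dots\oplus H_d$, and suppose that the components of $S=I-\lambda A$ satisfy*

$$\|(Sx)_i-(Sy)_i\|\le\sum_{j=1}^dL_{ij}\|x_j-y_j\|,\quad\forall x,y\in C,$$

*where $L=(L_{ij})$ is a nonnegative matrix. If the spectral norm of $I+L$ is at most $2$, then $A$ is $\lambda$-admissible, and so Theorem 3.2(a) applies.*

*Proof* Given $z,v_1,\dots,v_m$, define $s\in\mathbb R^d$ by $s_j^2=\sum_l\|(v_l-z)_j\|^2$. By Minkowski's inequality, the $i$-th component contributes at most $((Ls)_i+s_i)^2$ to the left-hand side of (3). The total is at most $\|(I+L)s\|^2\le4\|s\|^2$. □

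For example, let $S(x_1,x_2)=(S_1x_2,S_2x_1)$, where $S_1$ and $S_2$ have Lipschitz constants $L_1,L_2<2$. Then

$$\|I+L\|=\tfrac12\Big(L_1+L_2+\sqrt{4+(L_1-L_2)^2}\Big),$$

and the condition becomes $(2-L_1)(2-L_2)\ge1$. Nonexpansiveness of $S$ would require both components to be nonexpansive. In particular, the operator (24) with $c=3/2$ is $1$-admissible, and its best constant is $\alpha=1/4$. So Theorem 3.2(a) reaches the step $4\alpha$ for this operator.

Finally, let $U:C\to H$ be a widely $r$-strict pseudo-contraction in the sense of [1], where $r<1$. This means that $I-U$ is $(1-r)/2$-inverse-strongly monotone.

**Theorem 5.3** *Let $A=I-U$, $B=0$ and $\lambda_n=1-t_n$ with $\sup t_n<1$, so that $J_{\lambda_n}(I-\lambda_nA)=(1-t_n)U+t_nI$.*

(i) *If $t_n\ge2r-1$ for all $n$, then (1) is uniquely solvable for large $n$ and converges strongly to $z_0$.*

(ii) *If $t_n\ge r$ for all $n$ and $\{\alpha_n\}$ is as in Theorem 3.2, then (2) converges strongly to $z_0$.*

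*Proof* Apply Theorem 3.1 with $\alpha=(1-r)/2$, and Theorem 3.2(b) with $\lambda=1-r$. □

**Remark 5.1** Taking for $F$ the operator associated with an equilibrium problem in [1, Lemma 4.3], we see that [1, Theorem 4.3] holds without bounded variation of $\{t_n\}$ or $\{r_n\}$.

## 6 Concluding Remarks

(1) The two main theorems of [1] have the same step bound, but their exact ranges differ. For $A=I/\alpha$, the implicit scheme works up to $4\alpha$, while the explicit scheme fails beyond $2\alpha$.

(2) The summand $A_0$ in Theorem 4.2 cannot be omitted when the step is constant. For $3/2<c<2\tau$, the step $1$ is safe for the operator $A_c$ in (24). By Theorem 4.1(i), it is not safe for $A_c\oplus0$, where $0$ acts on $\mathbb R$.

(3) If a nonlinear mapping is $\lambda/4$-inverse-strongly monotone but not $\lambda$-admissible, our counterexample uses a nonconstant periodic sequence $\{r_n\}$. We do not know whether a constant sequence always suffices.

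(4) The constant $\kappa$ in Theorem 4.4(ii) is optimal. For Theorem 4.4(i), we have shown only that the best constant lies in $[\kappa,5]$.
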